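\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\SOMCOT}{\texttt{SOMCOT}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bmu}{\overline{\mu}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\Pibc}{\Pi_{\mathrm{bc}}}
\newcommand{\II}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\infnorm}[1]{\|#1\|_\infty}

\title{Estimating distances between Markov chains:\\ a proof without rounding}
\author{Claude}
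\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bisimulation metric between two finite Markov chains can be estimated from sampled transitions by
\SOMCOT{}, a primal-dual method due to Calo, Jonsson, Neu, Schwartz and Segovia-Aguas. The known proof of
its sample-complexity guarantee rounds the output to a valid coupling, and must then control regret against
a comparator that depends on the data. We give a short proof that needs neither step. Centered Kantorovich
potentials of the Bellman equation form a bounded dual solution $z^*$, and the two fixed comparators $0$ and
$2z^*$ bound the estimation error from above and from below. What remains is a deterministic regret bound
and the Hoeffding--Azuma inequality. The algorithm, its learning rates and the assumptions are unchanged.
The conclusion is slightly stronger, since the confidence term no longer grows with the number of states.
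\end{abstract}

\section{Introduction}

Comparing two stochastic processes is a basic task in verification and in reinforcement learning, and it
often has to be done from observations alone. For Markov chains, a standard measure of dissimilarity is the
\emph{bisimulation metric} \citep{DGJP99,vBW01,FPP04}, which \citet{Calo24} identified with a discounted
optimal-transport (OT) distance. \citet{Calo25} then showed how to estimate it without knowing the
transition kernels. Their main theorem says that, for chains on state spaces $\X$ and $\Y$ and a discount
factor $\gamma$, their algorithm \SOMCOT{} reaches accuracy $\varepsilon$ with probability $1-\delta$ from
\begin{equation}\label{eq:old}
 \mathcal{O}\left(\frac{|\X||\Y|(|\X|+|\Y|)+(|\X|+|\Y|)\log(1/\delta)}{(1-\gamma)^2\varepsilon^2}\right)
\end{equation}
sampled transitions of each chain.

The difficulty in this theorem is that the output of \SOMCOT{} need not correspond to a coupling, so its
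cost may fall below the true distance. The original proof, which is the only one we know of, deals with this
by repairing the output. It starts from a linear characterization of all occupancy couplings, applies a
symmetrized form of the rounding scheme of \citet{ANWR17} at every pair of states, and propagates the
rounding error through the dynamics. The resulting bound is a duality gap against a dual point chosen after
seeing the data. The gradient noise tested against such a point is not a martingale, so auxiliary online
learners \citep{NJLS09,RS17} are brought in to control it.

In this paper we leave the output as it is, and certify its cost by weak duality. We construct a dual
solution $z^*$ whose entries are at most $1/(1-\gamma)$ in absolute value. The duality gap at $0$ then bounds
overestimation, and the gap at $2z^*$ bounds underestimation. Both points are fixed before any sample is
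drawn, so each side of the error involves a single scalar martingale. This removes the characterization of
occupancy couplings (apart from its easy direction), the rounding scheme with its error analysis, and the
auxiliary learners. The outside results we use are Banach's fixed-point theorem, duality for finite
transportation problems, Hoeffding's lemma and the Hoeffding--Azuma inequality. As a by-product, the factor
$|\X|+|\Y|$ in front of $\log(1/\delta)$ in~\eqref{eq:old} disappears.

The ingredients have precedents in two areas. Within optimal transport, the Bellman equation for bicausal
couplings of Markov chains is due to \citet{Mou21}, and the same fixed-point equation appears earlier in
work on bisimulation \citep{vBW01,FPP04}. Dual variables with a martingale structure are familiar in
finite-horizon causal transport \citep{PP12,BBLZ17}, and \citet[Section~3.2]{KP24} relate the dual optimizers
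to the value process. Our $z^*$ is a stationary, discounted version of these objects. Saddle points of the
\SOMCOT{} Lagrangian have also been used by \citet{Calo26} to differentiate the distance.

Within optimization, it is standard to bound an objective error by testing a gap inequality at zero and at
a point scaled to a multiple of an optimal multiplier; see \citet[Chapter~3]{Beck17} and, for stochastic
methods, \citet[Lemma~3.2]{Xu20}. Gaps anchored at the optimal value function appear in the analysis of
primal-dual methods for Markov decision processes by \citet{Wang17}. Splitting the gap of \SOMCOT{} into
regrets follows \citet{Calo25}. Our contribution is to show that their Lagrangian has a dual solution small
enough for its double to fit in their projection domains, and that their theorem follows quickly from this.

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:main} presents the dual solution and the
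algorithm. Section~\ref{sec:analysis} states the theorem and derives it from two supporting results, which
are proved in Appendices~\ref{app:saddle} and~\ref{app:regret}. Section~\ref{sec:disc} comments on the scope
of the argument.

\paragraph{Notation.}
We write $\Delta_{\mathcal S}$ for the probability simplex over a finite set $\mathcal S$, and $\X\Y$ for
$\X\times\Y$. Throughout,
\[
 m=|\X|,\qquad n=|\Y|,\qquad N=mn(m+n),\qquad H=\frac{1}{1-\gamma}.
\]

\section{Preliminaries}\label{sec:prelim}

The setting is that of \citet{Calo25}. We are given two Markov chains on finite sets $\X$ and $\Y$, with
kernels $P_\X$ and $P_\Y$ and initial states $x_0$ and $y_0$, together with a discount factor
$\gamma\in(0,1)$ and a ground cost $c:\X\Y\to[0,1]$. A \emph{bicausal coupling} is the law $\pi$ of a process
$(X_t,Y_t)_{t\ge0}$ started at $(x_0,y_0)$ such that, given the joint history up to time $t$, the state
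$X_{t+1}$ has law $P_\X(\cdot|X_t)$ and the state $Y_{t+1}$ has law $P_\Y(\cdot|Y_t)$. These laws form the set
$\Pibc$. The \emph{occupancy coupling} of $\pi$ is the distribution
\[
 \mu^\pi(x,y,x',y')=(1-\gamma)\sum_{t=0}^\infty\gamma^t\,
 \PP_\pi\bigl[(X_t,Y_t,X_{t+1},Y_{t+1})=(x,y,x',y')\bigr].
\]
With $\iprod{\mu}{c}=\sum_{x,y,x',y'}\mu(x,y,x',y')c(x,y)$, the quantity to be estimated is
\begin{equation}\label{eq:distance}
 d_\gamma=\inf_{\pi\in\Pibc}\iprod{\mu^\pi}{c},
\end{equation}
which is $1-\gamma$ times the least expected discounted cost. We let $\mu^*$ be an occupancy coupling that
attains the infimum; its existence comes out of Appendix~\ref{app:saddle}.

The first chain is observed through samples from its \emph{occupancy measure}
\[
 \nu_\X(x,x')=(1-\gamma)\sum_{t=0}^\infty\gamma^t\,\PP[X_t=x,X_{t+1}=x']=\nu_\X(x)P_\X(x'|x),
\]
where $\nu_\X(x)=\sum_{x'}\nu_\X(x,x')$. The second is observed through $\nu_\Y$, defined in the same way.

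\section{Bisimulation metrics as saddle points}\label{sec:main}

\SOMCOT{} works with primal variables $w=(\mu,\lambda_\X,\lambda_\Y)$ and dual variables
$z=(\alpha_\X,\alpha_\Y,V)$. The primal domain $\W$ consists of all $w$ with $\mu\in\Delta_{\X\Y\X\Y}$,
$\lambda_\X(\cdot|x)\in\Delta_\Y$ for each $x$, and $\lambda_\Y(\cdot|y)\in\Delta_\X$ for each $y$. The dual
variables are arrays $\alpha_\X\in\real^{\X\X\Y}$, $\alpha_\Y\in\real^{\X\Y\Y}$ and $V\in\real^{\X\Y}$. They
define the \emph{reduced cost}
\[
 c_z(x,y,x',y')=c(x,y)+\gamma V(x',y')-V(x,y)-\alpha_\X(x,x',y)-\alpha_\Y(x,y,y')
\]
and the Lagrangian\footnote{The Lagrangian displayed by \citet{Calo25} has the opposite sign on $\alpha_\X$
and $\alpha_\Y$. We use the sign that matches their update rules.}
\begin{equation}\label{eq:lagrangian}
\begin{split}
 \LL(w;z)={}&\iprod{\mu}{c_z}+(1-\gamma)V(x_0,y_0)\\
 &+\sum_{x,x',y}\nu_\X(x,x')\lambda_\X(y|x)\alpha_\X(x,x',y)
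  +\sum_{x,y,y'}\nu_\Y(y,y')\lambda_\Y(x|y)\alpha_\Y(x,y,y').
\end{split}
\end{equation}
This function is affine in $w$ for fixed $z$, affine in $z$ for fixed $w$, and satisfies
$\LL(w;0)=\iprod{\mu}{c}$.

\subsection{A bounded dual solution}

Everything that the analysis needs to know about couplings is contained in the next statement.

\begin{proposition}\label{prop:saddle}
There are points $w^*=(\mu^*,\lambda_\X^*,\lambda_\Y^*)\in\W$ and $z^*$, with $\infnorm{z^*}\le H$, such that
\[
 \LL(w^*;z)=d_\gamma\le\LL(w;z^*)\qquad\text{for all $w\in\W$ and all $z$.}
\]
\end{proposition}

The component $V^*$ of $z^*$ solves the Bellman equation, which involves one static OT problem for each pair
of states. The components $\alpha_\X^*$ and $\alpha_\Y^*$ are the dual potentials of these problems, shifted
to have mean zero. This choice makes the reduced cost nonnegative and the second line
of~\eqref{eq:lagrangian} zero. Appendix~\ref{app:saddle} gives the proof.

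\subsection{The stochastic primal-dual method}

We now recall \SOMCOT{} \citep[Algorithm~2]{Calo25}. In round $k=1,\dots,K$, it receives transitions
$(\hX_k,\hX_k')\sim\nu_\X$ and $(\hY_k,\hY_k')\sim\nu_\Y$, drawn independently of the history $\F_{k-1}$ of
the earlier rounds. Let $\LL_k$ be the \emph{sampled Lagrangian}, obtained from~\eqref{eq:lagrangian} by
replacing $\nu_\X$ and $\nu_\Y$ with the point masses at these transitions. Then
\begin{equation}\label{eq:unbiased}
 \EE[\LL_k(w;z)\mid\F_{k-1}]=\LL(w;z)\qquad\text{whenever $w$ and $z$ are $\F_{k-1}$-measurable.}
\end{equation}

\paragraph{The gradient estimators.}
The estimators used in round $k$ are exactly the following gradients of $\LL_k$, evaluated at the current
iterate $(w_k;z_k)$:
\begin{align}
 \nabla_\mu\LL_k&=c_z,\label{eq:gmu}\\
 \nabla_{\lambda_\X}\LL_k\,(y|x)&=\II{x=\hX_k}\,\alpha_\X(x,\hX_k',y),\label{eq:glambda}\\
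 -\nabla_{\alpha_\X}\LL_k\,(x,x',y)&=\sum_{y'}\mu(x,y,x',y')
   -\II{(x,x')=(\hX_k,\hX_k')}\,\lambda_\X(y|x),\label{eq:galpha}\\
 -\nabla_V\LL_k\,(x,y)&=\sum_{x',y'}\mu(x,y,x',y')
   -\Bigl((1-\gamma)\II{(x,y)=(x_0,y_0)}+\gamma\sum_{u,v}\mu(u,v,x,y)\Bigr).\label{eq:gV}
\end{align}
The formulas for $\lambda_\Y$ and $\alpha_\Y$ are symmetric.

\paragraph{The update rules.}
All distributions in $w_1$ are uniform, and $z_1=0$. The primal blocks $\mu,\lambda_\X,\lambda_\Y$ have
stepsizes $\eta,\eta_\X,\eta_\Y$. Each distribution $p$ in a block with stepsize $\tau$ follows the
exponential-weights rule
\[
 p_{k+1}\propto p_k\exp\bigl(-\tau\nabla_p\LL_k(w_k;z_k)\bigr).
\]
The dual blocks $\alpha_\X,\alpha_\Y,V$ have stepsizes $\beta_\X,\beta_\Y,\beta$. A block $u$ with stepsize
$\tau$ moves to the Euclidean projection of $u_k+\tau\nabla_u\LL_k(w_k;z_k)$ onto its domain. The domains are
the boxes $\infnorm{\alpha_\X}\le6H$, $\infnorm{\alpha_\Y}\le6H$ and $\infnorm{V}\le2H$.

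\paragraph{The output.}
The algorithm returns $\bmu_K=\frac1K\sum_{k=1}^K\mu_k$, and $\iprod{\bmu_K}{c}$ is its estimate of
$d_\gamma$.

\section{Analysis}\label{sec:analysis}

We prove Theorem~1 of \citet{Calo25} in the following explicit form.

\begin{thm}\label{thm:main}
Let $c$ take values in $[0,1]$, and run \SOMCOT{} for $K$ rounds with
\begin{gather*}
 \eta=\frac1H\sqrt{\frac{\log(m^2n^2)}{K}},\qquad
 \eta_\X=\frac1H\sqrt{\frac{m\log n}{K}},\qquad
 \eta_\Y=\frac1H\sqrt{\frac{n\log m}{K}},\\
 \beta_\X=H\sqrt{\frac{m^2n}{K}},\qquad
 \beta_\Y=H\sqrt{\frac{mn^2}{K}},\qquad
 \beta=H\sqrt{\frac{mn}{K}}.
\end{gather*}
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
 \bigl|\iprod{\bmu_K-\mu^*}{c}\bigr|\le
 \frac{400\sqrt{mn(m+n)}+23\sqrt{\log(2/\delta)}}{(1-\gamma)\sqrt K}.
\]
In particular, the error is at most $\varepsilon$ with probability at least $1-\delta$ as soon as
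$K\ge K_0$, where $K_0=\mathcal{O}\bigl(\frac{mn(m+n)+\log(1/\delta)}{(1-\gamma)^2\varepsilon^2}\bigr)$.
\end{thm}

The learning rates are those of the original theorem. Its bound has $(m+n)\log(1/\delta)$ where ours has
$\log(2/\delta)$, so it follows from ours by absorbing $\log2$ into the first term. We have not optimized
the numerical constants.

The proof has two steps before any probability is involved. The first turns each side of the error into a
duality gap. Fix $w^*$ and $z^*$ from Proposition~\ref{prop:saddle}, and for a sign $\sigma\in\{+1,-1\}$ let
\[
 z^\sigma=(1-\sigma)z^*\in\{0,2z^*\}.
\]

\begin{lemma}\label{lem:error}
For all $w=(\mu,\lambda_\X,\lambda_\Y)\in\W$ and all $z$, we have
$\sigma\iprod{\mu-\mu^*}{c}\le\LL(w;z^\sigma)-\LL(w^*;z)$.
\end{lemma}

\begin{proof}
Since $\LL(w;\cdot)$ is affine and $1-\sigma\ge0$,
\[
 \LL(w;z^\sigma)=\sigma\LL(w;0)+(1-\sigma)\LL(w;z^*)\ge\sigma\iprod{\mu}{c}+(1-\sigma)d_\gamma .
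\]
Now subtract $\LL(w^*;z)=d_\gamma=\iprod{\mu^*}{c}$.
\end{proof}

The second step bounds the gap of the \emph{sampled} Lagrangians. It adds up the textbook regret bounds for
exponential weights and projected gradient descent, as shown in Appendix~\ref{app:regret}.

\begin{lemma}\label{lem:regret}
With the stepsizes of Theorem~\ref{thm:main}, for every sequence of samples, every $w\in\W$ and every $z$
with $\infnorm{z}\le2H$,
\[
 \sum_{k=1}^K\bigl(\LL_k(w_k;z)-\LL_k(w;z_k)\bigr)\le400H\sqrt{NK}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\sigma$ and put $G_k=\LL_k(w_k;z^\sigma)-\LL_k(w^*;z_k)$. The points $w^*$ and $z^\sigma$ are
deterministic, and $w_k$ and $z_k$ are $\F_{k-1}$-measurable. Hence Lemma~\ref{lem:error}
and~\eqref{eq:unbiased} give
\[
 \sigma\iprod{\mu_k-\mu^*}{c}\le\EE[G_k\mid\F_{k-1}].
\]
The samples of round $k$ enter $\LL_k$ only through the two sums in the second line
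of~\eqref{eq:lagrangian}, each of which is an average of entries of $\alpha_\X$ or $\alpha_\Y$. These entries
are bounded by $2H$ for $z^\sigma$ and by $6H$ for $z_k$. So $G_k$ is within $16H$ of an
$\F_{k-1}$-measurable quantity. By the Hoeffding--Azuma inequality (Lemma~\ref{lem:azuma}), with probability
at least $1-\delta/2$,
\[
 K\sigma\iprod{\bmu_K-\mu^*}{c}\le\sum_{k=1}^K\EE[G_k\mid\F_{k-1}]
 \le\sum_{k=1}^KG_k+16H\sqrt{2K\log(2/\delta)}.
\]
As $\infnorm{z^\sigma}\le2H$, Lemma~\ref{lem:regret} gives $\sum_kG_k\le400H\sqrt{NK}$. Divide by $K$, note
that $16\sqrt2<23$, and take a union bound over the two signs.
\end{proof}

\section{Discussion}\label{sec:disc}

The Markov structure enters the proof only through Proposition~\ref{prop:saddle}. The leading factor
$\sqrt{mn(m+n)}$ also has a clear source: up to a factor of $H$, it is the worst-case Euclidean norm of the
potentials $(\alpha_\X^*,\alpha_\Y^*)$ allowed by their entrywise bound. It would be interesting to know for
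which chains much smaller potentials exist, since these would permit smaller dual stepsizes.

The rounding argument of \citet{Calo25} yields one piece of information that is not part of their theorem,
namely that $\bmu_K$ is close in $\ell_1$ to a valid occupancy coupling. Our proof does not address this.
Rounding thus remains useful when a coupling is wanted, but it is not needed to estimate the distance.

\begin{thebibliography}{99}
\small

\bibitem[Altschuler et~al.(2017)]{ANWR17}
J.~Altschuler, J.~Niles-Weed, and P.~Rigollet.
Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem[Backhoff et~al.(2017)]{BBLZ17}
J.~Backhoff, M.~Beiglb\"ock, Y.~Lin, and A.~Zalashko.
Causal transport in discrete time and applications.
\emph{SIAM Journal on Optimization}, 27(4):2528--2562, 2017.

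\bibitem[Beck(2017)]{Beck17}
A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[Calo et~al.(2024)]{Calo24}
S.~Calo, A.~Jonsson, G.~Neu, L.~Schwartz, and J.~Segovia-Aguas.
Bisimulation metrics are optimal transport distances, and can be computed efficiently.
In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2406.04056.

\bibitem[Calo et~al.(2025)]{Calo25}
S.~Calo, A.~Jonsson, G.~Neu, L.~Schwartz, and J.~Segovia-Aguas.
Distances for Markov chains from sample streams.
In \emph{Advances in Neural Information Processing Systems}, 2025.
Numbering refers to arXiv:2505.18005.

\bibitem[Calo et~al.(2026)]{Calo26}
S.~Calo, A.~Zhang, J.~Segovia-Aguas, and A.~Jonsson.
Differentiating bisimulation metrics: A framework for parametric Markov chain fitting via bicausal optimal
transport. arXiv:2609.37239, 2026.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06}
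N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Desharnais et~al.(1999)]{DGJP99}
J.~Desharnais, V.~Gupta, R.~Jagadeesan, and P.~Panangaden.
Metrics for labeled Markov systems. In \emph{CONCUR}, 1999.

\bibitem[Ferns et~al.(2004)]{FPP04}
N.~Ferns, P.~Panangaden, and D.~Precup.
Metrics for finite Markov decision processes. In \emph{Uncertainty in Artificial Intelligence}, 2004.

\bibitem[Kr\v{s}ek and Pammer(2024)]{KP24}
D.~Kr\v{s}ek and G.~Pammer.
General duality and dual attainment for adapted transport. arXiv:2401.11958, 2024.

\bibitem[Moulos(2021)]{Mou21}
V.~Moulos. Bicausal optimal transport for Markov chains via dynamic programming.
In \emph{IEEE International Symposium on Information Theory}, pages 1688--1693, 2021.

\bibitem[Nemirovski et~al.(2009)]{NJLS09}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
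\emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

\bibitem[Peyr\'e and Cuturi(2019)]{PC19}
G.~Peyr\'e and M.~Cuturi. Computational optimal transport.
\emph{Foundations and Trends in Machine Learning}, 11(5--6):355--607, 2019.

\bibitem[Pflug and Pichler(2012)]{PP12}
G.~C. Pflug and A.~Pichler. A distance for multistage stochastic optimization models.
\emph{SIAM Journal on Optimization}, 22(1):1--23, 2012.

\bibitem[Rakhlin and Sridharan(2017)]{RS17}
A.~Rakhlin and K.~Sridharan.
On equivalence of martingale tail bounds and deterministic regret inequalities.
In \emph{Conference on Learning Theory}, 2017.

\bibitem[van Breugel and Worrell(2001)]{vBW01}
F.~van Breugel and J.~Worrell.
An algorithm for quantitative verification of probabilistic transition systems. In \emph{CONCUR}, 2001.

\bibitem[Wang(2017)]{Wang17}
M.~Wang. Randomized linear programming solves the discounted Markov decision problem in nearly-linear
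(sometimes sublinear) running time. arXiv:1704.01869, 2017.

\bibitem[Xu(2020)]{Xu20}
Y.~Xu. Primal-dual stochastic gradient method for convex programs with many functional constraints.
\emph{SIAM Journal on Optimization}, 30(2), 2020. arXiv:1802.02724.

\bibitem[Zinkevich(2003)]{Zin03}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent.
In \emph{International Conference on Machine Learning}, 2003.

\end{thebibliography}

\appendix

\section{The saddle point: proof of Proposition~\ref{prop:saddle}}\label{app:saddle}

\paragraph{The primal point.}
Let $\pi\in\Pibc$ and $\rho(x,y)=\sum_{x',y'}\mu^\pi(x,y,x',y')$. The marginals of $\rho$ are $\nu_\X(x)$ and
$\nu_\Y(y)$. So $\rho(x,y)=\nu_\X(x)\lambda_\X(y|x)=\nu_\Y(y)\lambda_\Y(x|y)$ for some conditional
distributions $\lambda_\X$ and $\lambda_\Y$, chosen arbitrarily at states of mass zero. Put
$w^\pi=(\mu^\pi,\lambda_\X,\lambda_\Y)\in\W$. By bicausality,
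\[
 \sum_{y'}\mu^\pi(x,y,x',y')=\rho(x,y)P_\X(x'|x)=\nu_\X(x,x')\lambda_\X(y|x),
\]
so the terms of $\LL(w^\pi;z)$ that contain $\alpha_\X$ cancel. By symmetry, so do those that contain
$\alpha_\Y$. Those that contain $V$ add up to
\[
 (1-\gamma)\Bigl(V(x_0,y_0)+\sum_{t=0}^\infty
 \EE_\pi\bigl[\gamma^{t+1}V(X_{t+1},Y_{t+1})-\gamma^tV(X_t,Y_t)\bigr]\Bigr)=0.
\]
Therefore
\begin{equation}\label{eq:primal}
 \LL(w^\pi;z)=\iprod{\mu^\pi}{c}\qquad\text{for all $z$.}
\end{equation}

\paragraph{The dual point.}
Let $\Pi_{xy}\subseteq\Delta_{\X\Y}$ be the set of couplings of $P_\X(\cdot|x)$ and $P_\Y(\cdot|y)$. The
Bellman equation
\begin{equation}\label{eq:bellman}
 V^*(x,y)=c(x,y)+\gamma\min_{p\in\Pi_{xy}}\iprod{p}{V^*}
\end{equation}
has a solution in $[0,H]^{\X\Y}$, because its right-hand side defines a map of this cube into itself that is
a $\gamma$-contraction in the supremum norm.

Fix $(x,y)$. By~\eqref{eq:bellman} and Kantorovich duality (Lemma~\ref{lem:kantorovich}) for the cost
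$\gamma V^*$, there are $f\in\real^\X$ and $g\in\real^\Y$ such that
\begin{equation}\label{eq:potentials}
 f(x')+g(y')\le\gamma V^*(x',y')\quad(\forall x',y'),
 \qquad \bar f+\bar g\ge V^*(x,y)-c(x,y),
\end{equation}
where $\bar f$ and $\bar g$ are the means under $P_\X(\cdot|x)$ and $P_\Y(\cdot|y)$. Replace $f$ by
$\min_{y'}\{\gamma V^*(\cdot,y')-g(y')\}$, and then $g$ by $\min_{x'}\{\gamma V^*(x',\cdot)-f(x')\}$. Each
replacement keeps the first inequality and decreases no entry, so~\eqref{eq:potentials} still holds. Since
$0\le V^*\le H$, any two entries of the new $f$ differ by at most $H$, and the same is true of $g$. Define
\[
 \alpha_\X^*(x,x',y)=f(x')-\bar f,\qquad\alpha_\Y^*(x,y,y')=g(y')-\bar g.
\]

Doing this for every $(x,y)$ gives $z^*=(\alpha_\X^*,\alpha_\Y^*,V^*)$ with $\infnorm{z^*}\le H$. The two
inequalities in~\eqref{eq:potentials} combine to give $c_{z^*}\ge0$. Moreover,
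\[
 \sum_{x'}\nu_\X(x,x')\alpha_\X^*(x,x',y)=\nu_\X(x)\sum_{x'}P_\X(x'|x)\alpha_\X^*(x,x',y)=0
\]
for all $x,y$, and similarly for $\alpha_\Y^*$. So the second line of~\eqref{eq:lagrangian} vanishes at $z^*$
for every $\lambda_\X$ and $\lambda_\Y$, and
\begin{equation}\label{eq:dual}
 \LL(w;z^*)\ge(1-\gamma)V^*(x_0,y_0)\qquad\text{for all $w\in\W$.}
\end{equation}

\paragraph{The common value.}
By~\eqref{eq:primal} and~\eqref{eq:dual}, every $\pi\in\Pibc$ has
$\iprod{\mu^\pi}{c}\ge(1-\gamma)V^*(x_0,y_0)$. The Markov chain on $\X\Y$ that leaves each $(x,y)$ according
to a minimizer in~\eqref{eq:bellman} is a bicausal coupling. Iterating~\eqref{eq:bellman} along it gives
$V^*(x_0,y_0)=\sum_{t\ge0}\gamma^t\,\EE[c(X_t,Y_t)]$, so it achieves equality. Hence the infimum
in~\eqref{eq:distance} is attained, and $d_\gamma=(1-\gamma)V^*(x_0,y_0)$. The proposition now follows
from~\eqref{eq:primal} and~\eqref{eq:dual}, with $w^*=w^\pi$ for a coupling $\pi$ that induces $\mu^*$. \qed

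\section{Regret bounds: proof of Lemma~\ref{lem:regret}}\label{app:regret}

Since $\LL_k$ is affine in each of its two arguments,
\[
 \LL_k(w_k;z)-\LL_k(w;z_k)=\iprod{\nabla_w\LL_k(w_k;z_k)}{w_k-w}+\iprod{-\nabla_z\LL_k(w_k;z_k)}{z_k-z}.
\]
Summed over $k$, the right-hand side is the total regret of three primal and three dual blocks. We bound each
with Lemma~\ref{lem:online}.

\paragraph{The primal blocks.}
A primal block consists of $r$ distributions on $s$ points, where $(r,s)$ is $(1,m^2n^2)$, $(m,n)$ or
$(n,m)$. In each case $r\log s\le2mn\le N$, and the stepsize is $\tau=H^{-1}\sqrt{r\log(s)/K}$. If $s=1$ the
regret is zero, so assume $s\ge2$. By~\eqref{eq:gmu} and~\eqref{eq:glambda}, at most one of the $r$
distributions has a nonzero gradient in any round, and the entries of that gradient are bounded in absolute
value by $1+2(1+\gamma)H+12H\le16H$. Summing Lemma~\ref{lem:online}(a) over the $r$ distributions bounds the
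regret of the block by
\[
 \frac{r\log s}{\tau}+\frac{\tau K(16H)^2}{2}=129H\sqrt{Kr\log s}\le129H\sqrt{NK}.
\]

\paragraph{The dual blocks.}
A dual block has $D\le N$ coordinates, where $D$ is $m^2n$, $mn^2$ or $mn$, and its stepsize is
$\tau=H\sqrt{D/K}$. By~\eqref{eq:galpha} and~\eqref{eq:gV}, each gradient is a difference of two probability
vectors, so its squared Euclidean norm is at most $2$. Because $\infnorm{z}\le2H$, the comparator lies in the
domain of the block and has squared Euclidean norm at most $4H^2D$. Lemma~\ref{lem:online}(b) bounds the
regret by
\[
 \frac{4H^2D}{2\tau}+\tau K=3H\sqrt{DK}\le3H\sqrt{NK}.
\]
The lemma follows, since $3\cdot129+3\cdot3\le400$. \qed

\section{Technical lemmas}\label{app:tech}

The three facts below are classical. We include the short proof of the last one to fix its constants.

\begin{lemma}[{Kantorovich duality; \citealp[Proposition~2.4]{PC19}}]\label{lem:kantorovich}
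Let $a\in\Delta_\X$, $b\in\Delta_\Y$ and $C\in\real^{\X\Y}$. The minimum of $\iprod{p}{C}$ over couplings $p$
of $a$ and $b$ equals the maximum of $\iprod{a}{f}+\iprod{b}{g}$ over all $f\in\real^\X$ and $g\in\real^\Y$
with $f(x)+g(y)\le C(x,y)$ for all $x,y$. Both are attained.
\end{lemma}

\begin{lemma}[{Hoeffding--Azuma; \citealp[Lemma~A.7]{CL06}}]\label{lem:azuma}
Let $G_1,\dots,G_K$ be integrable and adapted to a filtration $(\F_k)$. Suppose that $|G_k-A_k|\le B$ for a
constant $B$ and $\F_{k-1}$-measurable variables $A_k$. Then, for $\delta\in(0,1)$, with probability at least
$1-\delta$,
\[
 \sum_{k=1}^K\bigl(\EE[G_k\mid\F_{k-1}]-G_k\bigr)\le B\sqrt{2K\log(1/\delta)}.
\]
\end{lemma}

\begin{lemma}[\citealp{CL06,Zin03}]\label{lem:online}
Let $\tau>0$ and let $g_1,\dots,g_K$ be arbitrary vectors.
\begin{enumerate}
\item[(a)] If $p_1$ is uniform on $s$ points and $p_{k+1}\propto p_ke^{-\tau g_k}$, then every distribution
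$p$ on these points satisfies
$\sum_k\iprod{g_k}{p_k-p}\le\frac{\log s}{\tau}+\frac\tau2\sum_k\infnorm{g_k}^2$.
\item[(b)] If $u_1=0$ and $u_{k+1}$ is the Euclidean projection of $u_k-\tau g_k$ onto a closed convex set,
then every $u$ in that set satisfies
$\sum_k\iprod{g_k}{u_k-u}\le\frac{\|u\|_2^2}{2\tau}+\frac\tau2\sum_k\|g_k\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Hoeffding's lemma states that $\log\EE e^U\le\EE U+B^2/2$ whenever $|U|\le B$. It gives
\[
 \mathrm{KL}(p\|p_{k+1})-\mathrm{KL}(p\|p_k)=\tau\iprod{g_k}{p}+\log\iprod{p_k}{e^{-\tau g_k}}
 \le-\tau\iprod{g_k}{p_k-p}+\tfrac{\tau^2}{2}\infnorm{g_k}^2 .
\]
Projection does not increase the distance to $u$, so
\[
 \tfrac12\|u_{k+1}-u\|_2^2-\tfrac12\|u_k-u\|_2^2\le-\tau\iprod{g_k}{u_k-u}+\tfrac{\tau^2}{2}\|g_k\|_2^2 .
\]
Sum each inequality over $k$, using $\mathrm{KL}\ge0$ and $\mathrm{KL}(p\|p_1)\le\log s$ for the first.
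\end{proof}

\end{document}
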